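\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{The Oracle Complexity of Outlier Recognition in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Outlier recognition is often modeled as fitting a convex model to all but a $\gamma$ fraction of the data. For enclosing balls, Ding and Ye gave a sampling algorithm that discards a $(1+\delta)\gamma$ fraction and takes time linear in the input but exponential in the accuracy. We determine this trade-off for general convex losses and every $\delta>0$. Let $\kappa=1/\epsilon^2$ for Lipschitz losses with tolerance $\epsilon$, and $\kappa=1/(\epsilon^2+\mu\epsilon)$ if they are also $\mu$-strongly convex. Up to polynomial factors, the number of gradient queries that is necessary and sufficient in high dimension is $(1+\delta^{-2})^{\Theta(\kappa)}$. The lower bound is unconditional, and it holds for randomized algorithms and smooth losses. It shows that the known sampling rule is optimal for $\delta\le1$. For large $\delta$ the rule is not optimal, and we reach the lower bound with a new Gaussian filter. The filter also improves the exponent for minimum enclosing ball with outliers from $O(1/(\delta\epsilon))$ to $O(1/(\delta^2\epsilon))$.
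\end{abstract}

\section{Introduction}

Training data collected automatically usually contain items that do not belong there. A standard way to find them is to fit a simple model, such as a ball or a halfspace, to most of the data and to report the remaining items as outliers. Fitting the model to a given subset is a convex problem. The difficulty lies in choosing the subset. The same problem is called \emph{chance-constrained programming} or \emph{value-at-risk minimization} in optimization~\cite{NS06}, and \emph{agnostic learning with a margin} in learning theory~\cite{BS00}.

Ding and Ye~\cite{DY18} studied the minimum enclosing ball (MEB) of $n$ points in $\mathbb{R}^d$ with $\gamma n$ outliers. They allow the radius to grow by a factor $1+\epsilon$ and the number of outliers by a factor $1+\delta$. Their algorithm repeatedly samples points that are far from the current center, and succeeds along a branch where all the sampled points are inliers. Following one branch at a time~\cite{D20,D23}, it needs about $(1+1/\delta)^{2/\epsilon+1}$ trials of linear time each. The same rule works for support vector machines (SVM)~\cite{DX15}, and it relies on little more than convexity. Is its exponential cost unavoidable? And how quickly can the cost fall if we are willing to discard more data?

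\medskip
\noindent\textbf{Our main contributions.} We answer both questions for arbitrary convex losses that are accessed through their values and gradients. Let $\epsilon$ be the tolerance, let $\mu\ge0$ be the modulus of strong convexity, and put $\kappa=1/(\epsilon^2+\mu\epsilon)$. Without outliers, gradient descent needs $O(\kappa)$ queries. With outliers, we show that the complexity in high dimension is
\begin{equation}\label{eq-main}
\left(1+\frac1{\delta^2}\right)^{\Theta(\kappa)},
\end{equation}
up to a factor polynomial in $\kappa$ and $1+1/\delta$ (Theorems~\ref{the-upper} and~\ref{the-lower}). This holds for all $\delta>0$ and $\gamma\le1/(1+4\delta)$; note that the problem is vacuous for $\gamma\ge1/(1+\delta)$. The formula has three consequences.
\begin{enumerate}
\item For $\delta\le1$, sampling among the badly fitted items is optimal up to the constant in the exponent. This remains true for smooth losses with a bounded condition number.
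\item For $\delta\ge1$, the optimal exponent is $\kappa/\delta^2$, whereas sampling only inliers gives $\kappa/\delta$. We gain the second factor $\delta$ by removing items according to correlated random walks. For MEB with outliers, this gives the running time $e^{O(1/(\delta^2\epsilon))}\,O(nd/\epsilon^2)$.
\item Polynomially many queries in $\kappa$ suffice if and only if $\delta=\Omega(\sqrt{\kappa/\ln\kappa})$. For $\mu=0$, minimizing the hinge loss achieves $\delta=O(1/\epsilon)$. So this convex relaxation can be beaten by a factor $\sqrt{\ln(1/\epsilon)}$ for all convex losses, and no general efficient method gains more.
\end{enumerate}
We also obtain the dependence on the dimension for $\delta\ge1$, and matching bounds for multi-class inliers when $\gamma$ is constant. Our lower bounds concern black-box losses. They do not bound the running time for explicitly given points, and for MEB with $\delta\le1$ we do not improve the known algorithms.

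\subsection{Other Related Work}

Core-sets for MEB and the first bi-criteria algorithm with outliers are due to B\u{a}doiu, Har-Peled and Indyk~\cite{BHI02}; see also~\cite{BC03}. Gao et al.~\cite{GSSV25} showed, under the small set expansion hypothesis, that very accurate balls are hard to find even with slack in the coverage.

The closest results are for halfspaces with margin $\rho$, which is the case of linear losses with $\kappa=\Theta(1/\rho^2)$. Long and Servedio~\cite{LS11} first improved on the hinge loss by a factor $\sqrt{\ln(1/\rho)}$. Birnbaum and Shalev-Shwartz~\cite{BSS12} obtained the exponent $O(1/(\delta\rho)^2)$ by a kernel method whose output is not a halfspace. Diakonikolas, Kane and Manurangsi~\cite{DKM19} output a halfspace, with an extra logarithmic factor in the exponent. For constant $\delta$, they also proved a lower bound $2^{(1/\rho)^{2-o(1)}}$ under the randomized exponential time hypothesis. These algorithms use the linearity of the losses. We are not aware of an earlier algorithm with exponent $\kappa/\delta^2$ for general convex losses, or of a lower bound with the right dependence on $\delta$.

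Robust stochastic optimization~\cite{Sever,GLZW24} also filters gradients. Its goal is the average loss of the clean data, for which the contamination causes an error that no amount of computation removes. Oracle complexity was introduced by Nemirovski and Yudin~\cite{NY83}. Our filter was suggested by Eldan's stochastic localization~\cite{E13}. Our lower bound uses the principle that a query of small halfspace depth reveals little, which Basu and Oertel~\cite{BO17} developed for mixed-integer optimization.

\subsection{Preliminaries}

We scale the problem so that the domain $X\subset\mathbb{R}^d$ is a known closed convex set of diameter at most $1$. We write $\Pi_K$ for the Euclidean projection onto a closed convex set $K$. Throughout, $0<\epsilon\le1$, $0\le\mu\le1$, $0<\gamma<1$, $\delta>0$, and
\[
\kappa=\frac{1}{\epsilon(\epsilon+\mu)}.
\]

\begin{definition}[Convex Optimization with Outliers]\label{def-problem}
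An instance consists of $n$ losses $f_i:X\to\mathbb{R}$ with fixed subgradients $g_i(x)$ such that, for all $x,y\in X$,
\begin{equation}\label{eq-convex}
\|g_i(x)\|\le1,\qquad f_i(y)\ge f_i(x)+\ip{g_i(x)}{y-x}+\frac\mu2\|y-x\|^2 .
\end{equation}
There is an unknown $x^*\in X$ with $f_i(x^*)>0$ for at most $\gamma n$ indices $i$. These indices are the outliers, and the others are the inliers. A query at $x\in X$ returns $f_i(x)$ and $g_i(x)$ for all $i$.
\end{definition}

\begin{definition}[Bi-criteria Approximation]
A point $x\in X$ violates $f_i$ if $f_i(x)>\epsilon$. It is an $(\epsilon,\delta)$-approximation if it violates at most $(1+\delta)\gamma n$ losses.
\end{definition}

A query corresponds to one pass over the data. To minimize a quantile of the losses, one subtracts a threshold from all of them and searches over the threshold. By~\eqref{eq-convex}, every inlier $i$ that is violated at $x$ satisfies
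\begin{equation}\label{eq-progress}
\ip{g_i(x)}{x-x^*}\ge\epsilon+\frac\mu2\|x-x^*\|^2 .
\end{equation}

Section~\ref{sec-alg} gives the algorithm and its applications. Section~\ref{sec-lower} proves the lower bound, and Section~\ref{sec-multi} treats several classes of inliers.

\section{Our Algorithm and Analyses}\label{sec-alg}

We first recall the guarantee of projected gradient descent, which takes the place of the core-set construction. The weights in the strongly convex case are those of~\cite{LSB12}. Set $T=\lceil512\kappa\rceil$, and define weights and step sizes by
\[
(\alpha_t,\eta_t)=\Big(1,\frac1{\sqrt T}\Big)\ \text{ if }\mu\le\epsilon,\qquad
(\alpha_t,\eta_t)=\Big(\frac tT,\frac4{\mu(t+1)}\Big)\ \text{ if }\mu>\epsilon .
\]
In both cases $\alpha_t\le1$ for $t\le T$, and $\sum_{t\le T}\alpha_t\ge T/2$.

\begin{lemma}\label{lem-gd}
Let $x_1\in X$ and $x_{t+1}=\Pi_X(x_t-\eta_tv_t)$, where $\|v_t\|\le1$. Put $u_t=x_t-x^*$. Then for every $\tau\le T$,
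\[
\sum_{t\le\tau}\alpha_t\Big(\ip{v_t}{u_t}-\frac\mu4\|u_t\|^2\Big)\le\frac{\epsilon T}{16}.
\]
\end{lemma}
\begin{proof}
The projection does not increase the distance to $x^*$, so
\[
\ip{v_t}{u_t}\le\frac{\|u_t\|^2-\|u_{t+1}\|^2}{2\eta_t}+\frac{\eta_t}2 .
\]
If $\mu\le\epsilon$, telescoping bounds the sum by $\sqrt T$, and $T\ge256/\epsilon^2$. If $\mu>\epsilon$, the $t$-th term is at most
\[
\frac{\mu}{8T}\Big(t(t-1)\|u_t\|^2-t(t+1)\|u_{t+1}\|^2\Big)+\frac2{\mu T}.
\]
Then the sum is at most $2/\mu$, and $T\ge256/(\mu\epsilon)$. \qed
\end{proof}

\subsection{Algorithm for Convex Optimization with Outliers}

Suppose that each step uses a random violated loss. Until an approximation is found, this loss is an outlier with probability at most $1/(1+\delta)$. For large $\delta$, avoiding outliers for $T$ steps therefore costs about $e^{T/\delta}$ trials.

We do not need to avoid them. It is enough that their total push away from $x^*$ is small. If the direction $x^*-x_t$ were known, we could keep a score for each loss, recording how far it has pushed us away, and remove the loss when its score is too high. Algorithm~\ref{alg} does this with a \emph{Gaussian vector in place of the unknown direction}. The scores already work on average if the Gaussian has a bias of order $1/\delta$ toward $x^*$. An unbiased Gaussian imitates a biased one at a cost that is quadratic in the bias, which explains the factor $1/\delta^2$. Since all losses share the same Gaussian, this cost does not depend on $n$.

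\begin{algorithm}[h]
\caption{Sampling with a Gaussian Filter}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Losses $f_1,\dots,f_n$, the budget $Z=(1+\delta)\gamma n$, and a noise level $\sigma\ge0$.
\STATE Fix $x_1\in X$, and set the score $s_i\leftarrow0$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Query $x_t$. Let $V_t=\{i:f_i(x_t)>\epsilon\}$ and $D_t=\{i:s_i\ge1\}$.
\STATE If $|V_t|\le Z$, return $x_t$. Otherwise, if $|D_t|>Z/2$, stop and report failure.
\STATE Let $A_t=V_t\setminus D_t$ and $w_t=Z/(2|A_t|)$.
\STATE Pick $i_t\in A_t$ uniformly at random, and set $x_{t+1}=\Pi_X(x_t-\eta_tg_{i_t}(x_t))$.
\STATE Draw $\xi_t\sim N(0,I_d)$. For all $i\in A_t$, set $s_i\leftarrow s_i+\sigma\sqrt{\alpha_t}\,w_t\ip{g_i(x_t)}{\xi_t}$.
\ENDFOR
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

Every returned point is an $(\epsilon,\delta)$-approximation. In a round that passes Step~4 we have $|A_t|>Z/2$, so $w_t<1$. A score that has reached $1$ never changes again. With $\sigma=0$ nothing is removed, and we recover the sampling rule of~\cite{DY18,DX15}.

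\subsection{Parameter Settings and Quality Guarantee}

\begin{theorem}\label{the-run}
Algorithm~\ref{alg} returns a point with probability at least
\begin{enumerate}
\item[(a)] $(1+1/\delta)^{-T}$, if $\sigma=0$;
\item[(b)] $\frac14\exp\big(-2^{16}\kappa/(1+\delta)^2\big)$, if $\delta\ge7$ and $\sigma=1/(4\sqrt T)$.
\end{enumerate}
\end{theorem}

We prepare the proof of (b) with three lemmas, in which $\delta\ge7$ and $\sigma=1/(4\sqrt T)$. Thus $\gamma n\le Z/8$. Write $u_t=x_t-x^*$ and $g_{i,t}=g_i(x_t)$, and let
\[
\lambda=\frac{256}{(1+\delta)\epsilon\sqrt T},\qquad\text{so that}\qquad
\sigma\lambda=\frac{64}{(1+\delta)\epsilon T}\le\frac1{32}.
\]
Let $\PP$ be the law of a run of the algorithm. For the analysis only, let $\QQ$ be the law of a run in which Step~7 uses
\[
\xi_t=\xi'_t-\lambda\sqrt{\alpha_t}\,u_t,\qquad \xi'_t\sim N(0,I_d).
\]
All expectations in this subsection are taken under $\QQ$.

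Let $\tau$ be the number of rounds that pass Step~4. The event $t\le\tau$ and the quantities $x_t$, $A_t$, $w_t$, $g_{i,t}$ are determined before $i_t$ and $\xi'_t$ are drawn. The final score of $i$ is
\begin{equation}\label{eq-score}
S_i=M_i-\sigma\lambda\sum_{t\le\tau:\,i\in A_t}\alpha_tw_t\ip{g_{i,t}}{u_t},
\qquad
M_i=\sigma\sum_{t\le\tau:\,i\in A_t}\sqrt{\alpha_t}\,w_t\ip{g_{i,t}}{\xi'_t}.
\end{equation}
Here $M_i$ is a sum of at most $T$ martingale differences, so $\E M_i=0$. The first lemma says that few inliers are removed.

\begin{lemma}\label{lem-in}
Under $\QQ$, the algorithm reports failure in Step~4 with probability at most $1/12$.
\end{lemma}
\begin{proof}
For an inlier $i$, \eqref{eq-progress} and~\eqref{eq-score} give $S_i\le M_i$. Hence $\QQ(S_i\ge1)\le\E M_i^2$. Martingale differences are orthogonal, and $w_t^2|A_t|\le Z/2$. Therefore
\[
\sum_i\E M_i^2\le\sigma^2\,\E\sum_{t\le\tau}\alpha_tw_t^2|A_t|\le\frac{\sigma^2TZ}2=\frac Z{32}.
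\]
A failure in Step~4 requires more than $Z/2-\gamma n\ge3Z/8$ inliers with $S_i\ge1$. Markov's inequality completes the proof. \qed
\end{proof}

The second lemma bounds the damage done by the set $O$ of outliers.

\begin{lemma}\label{lem-out}
$\displaystyle\E\sum_{t\le\tau}\frac{\alpha_t}{|A_t|}\sum_{i\in A_t\cap O}\ip{g_{i,t}}{u_t}\ge-\frac{\epsilon T}{16}$.
\end{lemma}
\begin{proof}
We first show that $\E S_i\le2$ for every $i$. Condition on the history before a round $t\le\tau$ with $i\in A_t$, and let $c=1-s_i>0$. The increment $Y$ of $s_i$ is a possibly degenerate Gaussian, with mean at most $\sigma\lambda$ and standard deviation at most $\sigma$. A standard Gaussian $G$ satisfies $\E[G-a\mid G\ge a]\le1+\max\{0,-a\}$ for every real $a$. Hence, given the history,
\[
\E\,(Y-c)^+\le(\sigma+\sigma\lambda)\,\QQ(Y\ge c)\le\QQ(Y\ge c).
\]
The score reaches $1$ in at most one round. Summing over the rounds gives $\E(S_i-1)^+\le1$, and so $\E S_i\le2$.

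Now use $1/|A_t|=2w_t/Z$, \eqref{eq-score} and $\E M_i=0$. The left side of the lemma equals
\[
-\frac2{Z\sigma\lambda}\sum_{i\in O}\E S_i\ \ge\ -\frac{4\gamma n}{Z\sigma\lambda}=-\frac{\epsilon T}{16}.
\]
\qed
\end{proof}

\begin{lemma}\label{lem-energy}
Let $W=\E\sum_{t\le\tau}\alpha_t$ and $U=\E\sum_{t\le\tau}\alpha_t\|u_t\|^2$. Then $6\epsilon W+\mu U\le\epsilon T$.
\end{lemma}
\begin{proof}
Since $|A_t|>Z/2\ge4\gamma n$, at least three quarters of $A_t$ are inliers. We average over $i_t$, and apply~\eqref{eq-progress} to the inliers and Lemma~\ref{lem-out} to the outliers. This gives
\[
\E\sum_{t\le\tau}\alpha_t\ip{g_{i_t,t}}{u_t}\ge\frac34\Big(\epsilon W+\frac\mu2U\Big)-\frac{\epsilon T}{16}.
\]
Lemma~\ref{lem-gd} holds for every run, so the left side is at most $\mu U/4+\epsilon T/16$. Rearranging proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{the-run}]
(a) Given the past, each $i_t$ is an inlier with probability at least $\delta/(1+\delta)$. So with probability at least $(1+1/\delta)^{-T}$, the run picks only inliers. Such a run cannot complete $T$ rounds, because by~\eqref{eq-progress} the sum in Lemma~\ref{lem-gd} would be at least $\epsilon T/2$. Since $D_t$ is always empty, the run returns a point.

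(b) Lemma~\ref{lem-energy} gives $W\le T/6$. If $\tau=T$, then $\sum_{t\le\tau}\alpha_t\ge T/2$, so $\QQ(\tau=T)\le1/3$. Together with Lemma~\ref{lem-in}, this shows that the event $R$ of returning a point has $\QQ(R)\ge1/2$.

It remains to pass from $\QQ$ to $\PP$. Since $\|u_t\|\le1$, we have $U\le W$, and Lemma~\ref{lem-energy} gives $(\epsilon+\mu)U\le\epsilon T$. The two runs differ only in the conditional means of the $\xi_t$. By the chain rule for relative entropy,
\[
\mathrm{KL}(\QQ\,\|\,\PP)=\frac{\lambda^2}2U\le\frac{2^{15}}{(1+\delta)^2\epsilon^2T}\cdot\frac{\epsilon T}{\epsilon+\mu}=\frac{2^{15}\kappa}{(1+\delta)^2}.
\]
The data processing inequality for the event $R$ gives $\mathrm{KL}(\QQ\,\|\,\PP)\ge\QQ(R)\ln(1/\PP(R))-\ln2$. Hence $\ln(1/\PP(R))\le2^{16}\kappa/(1+\delta)^2+\ln4$. \qed
\end{proof}

\subsection{Boosting and Complexity Analyses}

We repeat Algorithm~\ref{alg} independently, with setting (a) for $\delta<7$ and setting (b) for $\delta\ge7$. In the first case $1+1/\delta\le(1+\delta^{-2})^7$. In the second case $(1+\delta)^{-2}\le\ln(1+\delta^{-2})$. Theorem~\ref{the-run} therefore gives the upper bound in~\eqref{eq-main}.

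\begin{theorem}\label{the-upper}
With probability at least $0.9$, an $(\epsilon,\delta)$-approximation can be found with $O(\kappa)\,(1+\delta^{-2})^{O(\kappa)}$ queries. Each query is followed by $O(nd)$ operations and one projection onto $X$.
\end{theorem}

The dependence on $n$ can be removed by sample compression~\cite{LW86}. This also covers chance constraints under an arbitrary distribution.

\begin{corollary}
Let $f$ be a random loss satisfying~\eqref{eq-convex}, with $\Pr[f(x^*)>0]\le\gamma$, and let $\delta_0=\min\{\delta,1\}$. From $n=\tilde O(\kappa/(\gamma\delta_0^2))$ samples, and within the bounds of Theorem~\ref{the-upper}, one finds with probability at least $2/3$ a point $x$ with $\Pr[f(x)>\epsilon]\le(1+\delta)\gamma$.
\end{corollary}
\begin{proof}
With probability $0.9$, the sample has at most $(1+\delta_0/4)\gamma n$ outliers. Run the algorithm with $Z=(1+\delta/2)\gamma n$. This corresponds to a slack of at least $\delta/5$, which changes only the constant in the exponent.

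Every possible output is determined by the sequence of losses picked in Step~6, and there are at most $n^T$ sequences of indices. Fix one, and condition on its losses. Suppose that its point has violation probability above $(1+\delta)\gamma$. We may assume $T\le\delta_0n/8$, so the point violates at least $(1+\delta_0/6)Z$ of the other samples in expectation. By the Chernoff bound, it violates at most $Z$ of them with probability $\exp(-\Omega(\delta_0^2\gamma n))$. A union bound over the sequences completes the proof. \qed
\end{proof}

\subsection{MEB and SVM with Outliers}

Let $r_{\mathrm{opt}}$ be the smallest radius of a ball that misses at most $\gamma n$ of the points $p_1,\dots,p_n\in\mathbb{R}^d$.

\begin{corollary}
With constant probability, a ball of radius at most $(1+\epsilon)r_{\mathrm{opt}}$ that misses at most $(1+\delta)\gamma n$ points can be found in time
\[
(1+\delta^{-2})^{O(1/\epsilon)}\cdot O\Big(\frac{nd}{(1-\gamma)\epsilon^2}\Big).
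\]
\end{corollary}
\begin{proof}
Try $O(1/(1-\gamma))$ random input points $p$. With constant probability, one of them lies in the optimal ball. For this $p$, let $r_0$ be the smallest radius around $p$ that misses at most $\gamma n$ points, so that $r_{\mathrm{opt}}\le r_0\le2r_{\mathrm{opt}}$. If $r_0=0$, we are done. Otherwise we try $O(1/\epsilon)$ radii $r$, one of which lies in $[r_{\mathrm{opt}},(1+\epsilon)r_{\mathrm{opt}}]$.

Scale so that $r=1/2$, and let $X$ be the ball of radius $r$ around $p$. It contains the optimal center. Move every point farther than $3r$ from $p$ radially to distance $3r$. The losses $f_i(x)=(\|x-p_i\|^2-r^2)/4$ then satisfy~\eqref{eq-convex} with $\mu=1/2$. Apply Theorem~\ref{the-upper} with tolerance $\epsilon/8$, so that $\kappa\le16/\epsilon$.

The moved points lay outside the optimal ball, and they are violated everywhere in $X$. Every point that is not violated lies within $(1+\epsilon)r$ of the returned center. We output the smallest ball found over all trials, and rescale $\epsilon$ by a constant. \qed
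\end{proof}

The running time is polynomial in $1/\epsilon$ already for $\delta=1/\sqrt{\epsilon\ln(1/\epsilon)}$. The bound of~\cite{D20,D23} is polynomial only when $\delta$ is of the order of the square of this value.

\begin{corollary}
Let $\|p_i\|\le1$ and $y_i\in\{-1,1\}$. Suppose that a unit vector $w$ has $y_i\ip w{p_i}\ge\rho>0$ for all but $\gamma n$ indices. With probability $0.9$, a halfspace that misclassifies at most $(1+\delta)\gamma n$ points can be found in time $(1+\delta^{-2})^{O(1/\rho^2)}\,O(nd/\rho^2)$.
\end{corollary}
\begin{proof}
Let $X$ be the ball of radius $1/2$ around the origin. Take $f_i(x)=\rho/2-y_i\ip x{p_i}$, $x^*=w/2$ and $\epsilon=\rho/4$. \qed
\end{proof}

Thus the exponent of the kernel method~\cite{BSS12} is attained, up to a constant, by an algorithm that outputs a halfspace.

\section{A Matching Lower Bound}\label{sec-lower}

\begin{theorem}\label{the-lower}
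Suppose that $\kappa\ge2^{14}(1+\delta)^2$ and $(1+4\delta)\gamma\le1$. There is a dimension $d=O(\kappa/\delta)$ such that the following holds for all $n\ge d^2/\gamma$. Every randomized algorithm that finds an $(\epsilon,\delta)$-approximation with probability at least $1/2$ makes, in the worst case, at least
\[
\tfrac12(1+\delta^{-2})^{\kappa/2^{22}}-1
\]
queries. This holds even if the gradients of all losses are $O((1+\delta)(\epsilon+\mu))$-Lipschitz.
\end{theorem}

If the assumption on $\kappa$ fails, the bound of Theorem~\ref{the-upper} is polynomial in $\kappa$ and $1+1/\delta$. So the two theorems together prove~\eqref{eq-main}. For $\delta\le1$ and $\mu\ge\epsilon$, the hard losses have a condition number bounded by an absolute constant.

The idea is to start from a reference instance that has no approximate solution, and to plant a solution by enlarging a convex set. The planted point is so unlikely to stick out in any fixed direction that a query almost never notices the change.

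\subsection{The Hard Instances}

Set
\[
j=\Big\lfloor\frac{\kappa}{2^{13}(1+\delta)}\Big\rfloor,\qquad
b=\Big\lfloor\frac j\delta\Big\rfloor,\qquad d=2j+b,\qquad p=\frac{2j}d .
\]
Then $j\ge\kappa/(2^{14}(1+\delta))\ge1+\delta$. It follows that $j/(2\delta)\le b\le j/\delta$ and $d/b\le1+4\delta$. Let $X$ be the ball of radius $1/2$ around the origin. In this section, $x_i$ denotes the $i$-th coordinate of $x$.

Choose a set $I\subset[d]$ of size $2j$ uniformly at random, and define
\[
x^*_i=16\epsilon\cdot\frac{\mathbf 1[i\in I]-p}{1-p}.
\]
This point lies in $X$, because
\begin{equation}\label{eq-norm}
\|x^*\|^2=\frac{512\,\epsilon^2j}{1-p}\le2^{11}\epsilon^2j(1+\delta)\le\frac{\epsilon}{4(\epsilon+\mu)}.
\end{equation}
For a set $J\subset[d]$ of size $j$, let $\bar x_J$ be the average of the coordinates of $x$ in $J$. Define
\[
K_0=\{x\in\mathbb{R}^d:\bar x_J\le8\epsilon\text{ for all }J\text{ of size }j\},\qquad
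K_I=\overline{\mathrm{conv}}\big(K_0\cup\{x^*\}\big).
\]
Let $\varphi(t)=\max_{0\le v\le1}(vt-\epsilon jv^2/2)$. For $K\in\{K_0,K_I\}$ and $i\in[d]$, put
\[
f^K_i(x)=\frac{7\epsilon}2+\frac{\varphi(\dist(x,K))-x_i}4+\frac\mu2\|x\|^2 .
\]

The function $\varphi$ is convex and nondecreasing, so $\varphi(\dist(\cdot,K))$ is convex. Its gradient is the projection of $(x-\Pi_Kx)/(\epsilon j)$ onto the unit ball. Hence $f_i^K$ satisfies~\eqref{eq-convex} on $X$. The map $x\mapsto x-\Pi_Kx$ is $1$-Lipschitz, so the gradient of $f_i^K$ is Lipschitz with constant $\mu+1/(4\epsilon j)=O((1+\delta)(\epsilon+\mu))$. Moreover, the values and gradients at $x$ depend on $K$ only through $\Pi_Kx$.

The \emph{planted instance} has $\lfloor\gamma n/b\rfloor$ copies of each $f_i^{K_I}$. These are at most $n$ losses, since $\gamma d/b\le1$. All remaining losses equal $\mu\|x\|^2/2-\epsilon$. The \emph{reference instance} is defined in the same way with $K_0$ in place of $K_I$, and it does not depend on $I$.

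By~\eqref{eq-norm}, $\mu\|x^*\|^2/2\le\epsilon/8$. So the remaining losses are negative at $x^*$, and for $i\in I$ we have $f_i^{K_I}(x^*)\le7\epsilon/2-4\epsilon+\epsilon/8<0$. Only $b$ coordinates lie outside $I$, so the planted instance has at most $\gamma n$ outliers.

\subsection{Analysis of the Queries}

\begin{lemma}\label{lem-ref}
For every $x$, fewer than $j$ indices $i$ have $f_i^{K_0}(x)\le\epsilon$. Consequently, the reference instance has no $(\epsilon,\delta)$-approximation.
\end{lemma}
\begin{proof}
Let $|J|=j$. The set $K_0$ lies in the halfspace $\bar x_J\le8\epsilon$, so $\dist(x,K_0)\ge\sqrt j(\bar x_J-8\epsilon)$. Taking $v=1/\sqrt j$ in the definition of $\varphi$ gives $\varphi(\dist(x,K_0))\ge\bar x_J-8\epsilon-\epsilon/2$. Hence the average of $f_i^{K_0}(x)$ over $i\in J$ is at least $7\epsilon/2-2\epsilon-\epsilon/8>\epsilon$. This proves the first claim.

So $x$ violates all copies of at least $b+j+1$ of the $d$ functions. Since $j\ge\delta b$ and $\gamma n\ge d^2$, the number of these copies exceeds
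\[
(b+j+1)\Big(\frac{\gamma n}b-1\Big)\ge(1+\delta)\gamma n+\frac{\gamma n}b-d\ge(1+\delta)\gamma n .
\]
\qed
\end{proof}

\begin{lemma}\label{lem-hide}
For every fixed $x$, $\ \Pr_I[\Pi_{K_I}x\ne\Pi_{K_0}x]\le p^{j/14}$.
\end{lemma}
\begin{proof}
Let $y=\Pi_{K_0}x$ and $u=x-y$. We have $\ip u{y'-y}\le0$ for all $y'\in K_0$. If this also holds for $y'=x^*$, then it holds on all of $K_I$, and $\Pi_{K_I}x=y$. So it suffices to bound the probability that $\ip u{x^*}>\ip uy$, and we may assume $u\ne0$.

The vector $u$ lies in the normal cone of the polyhedron $K_0$ at $y$. Hence it is a positive multiple of $\sum_Jc_J\mathbf 1_J$, where the $c_J$ are nonnegative, sum to $1$, and are supported on sets with $\bar y_J=8\epsilon$. They do not depend on $I$. The average of $x^*$ over $J$ is $16\epsilon(|I\cap J|/j-p)/(1-p)$. So the event in question is
\[
Y:=\sum_Jc_J|I\cap J|>qj,\qquad\text{where }q=\frac{1+p}2 .
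\]
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable~\cite[Theorem~4]{H63}. Together with the convexity of the exponential, this gives $\E e^{sY}\le(1-p+pe^s)^j$. The Chernoff bound then yields $\Pr[Y>qj]\le e^{-jH}$, where
\[
H=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}=q\ln\frac1p+q\ln q-\frac{1-p}2\ln2 .
\]
Finally, use $q\ln q\ge q-1=-(1-p)/2$ and the logarithmic mean inequality $1-p\le q\ln(1/p)$. Since $q\ge1/2$, we obtain
\[
H\ge\frac{1-\ln2}2\,q\ln\frac1p\ge\frac1{14}\ln\frac1p .
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the-lower}]
Consider an algorithm that makes at most $N$ queries, and fix its random bits. Run it on the reference instance, cutting it off if it attempts more than $N$ queries. Its queries and its output are at most $N+1$ points that do not depend on $I$.

By Lemma~\ref{lem-hide}, the two projections agree at all of these points, except with probability $(N+1)p^{j/14}$. When they agree, the run on the planted instance is identical, and the output has the same losses in both instances. By Lemma~\ref{lem-ref}, this output is not an approximation. Averaging over the random bits gives $(N+1)p^{j/14}\ge1/2$. Since $1/p=1+b/(2j)\ge1+1/(4\delta)\ge(1+1/\delta)^{1/4}$, we have
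\begin{equation}\label{eq-lower}
N+1\ge\tfrac12(1+1/\delta)^{j/56}.
\end{equation}
The theorem follows from $j\ge\kappa/(2^{14}(1+\delta))$ and the inequality
\[
\frac{\ln(1+1/\delta)}{1+\delta}\ge\frac14\ln(1+\delta^{-2}).
\]
For $\delta\le1$, this inequality follows from $1+\delta^{-2}\le(1+1/\delta)^2$. For $\delta\ge1$, its left side is at least $(1+\delta)^{-2}\ge\delta^{-2}/4$. \qed
\end{proof}

\subsection{The Role of the Dimension}

For $\delta\ge1$, the high-dimensional regime begins at $d\approx\kappa/\delta$. Below this point, it is optimal to repeat the scenario method of Calafiore and Campi~\cite{CC05}.

\begin{corollary}
Let $\delta\ge1$ and $(1+4\delta)\gamma\le1$. For large $n$, the number of queries needed in $\mathbb{R}^d$ is $\exp(\Theta(\min\{d/\delta,\kappa/\delta^2\}))$, up to a factor polynomial in $1/\epsilon$.
\end{corollary}
\begin{proof}
Apart from smoothness, the proof of~\eqref{eq-lower} works for every integer $j$ between $1+\delta$ and $\kappa/(2^{13}(1+\delta))$. It uses at most $3j$ coordinates. Taking the largest such $j$ with $3j\le d$ gives the lower bound. If there is no such $j$, the claimed exponent is $O(1)$.

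By Theorem~\ref{the-upper}, it remains to achieve the exponent $O(d/\delta)$. Fix $o\in X$, and draw a sample $S$ of $m=\lceil2d/(\delta\gamma)\rceil$ losses with replacement. With probability $e^{-O(1+d/\delta)}$ they are all inliers, and we condition on this. Let $y$ be the point of $X$ closest to $o$ that has $f_i(y)\le\epsilon/2$ for all $i\in S$.

Among any $m+1$ such constraints, Helly's theorem shows that at most $d$ change the closest point when they are removed individually. By symmetry, the expected fraction of inliers with $f_i(y)>\epsilon/2$ is at most $d/(m+1)\le\delta\gamma/2$. The losses are $1$-Lipschitz. So with probability at least $1/2$, every point of $X$ within distance $\epsilon/2$ of $y$ is an $(\epsilon,\delta)$-approximation.

The point $x^*$ satisfies the constraint $\max_{i\in S}f_i\le\epsilon/2$ with slack $\epsilon/2$, so its Lagrange multiplier is at most $2/\epsilon$. Hence $y$ minimizes the strongly convex function $\|x-o\|^2+\frac2\epsilon(\max_{i\in S}f_i(x)-\epsilon/2)^+$ over $X$. The subgradient method locates $y$ to within $\epsilon/2$ with $\mathrm{poly}(1/\epsilon)$ queries. We repeat this with $e^{O(1+d/\delta)}$ independent samples and check each result. \qed
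\end{proof}

\section{Extension for Multi-class Inliers}\label{sec-multi}

Ding and Ye also consider inliers that form several classes. In our setting, there are $k$ unknown points, and all but $\gamma n$ of the losses are nonpositive at one of them. The task is to find $k$ points such that at most $(1+\delta)\gamma n$ losses are violated by all of them. The number of queries turns out to be polynomial in $k$, with degree $\Theta(\kappa)$.

\begin{theorem}
Let $k\ge2$ and $\delta\le1$. The problem with $k$ classes can be solved with probability $3/4$ using $(k/(\delta\gamma))^{O(\kappa)}$ queries. If $(1+4\delta)\gamma\le1$ and $\kappa$ exceeds an absolute constant, then $(k/\delta)^{\Omega(\kappa)}$ queries are necessary for large $n$ and $d$.
\end{theorem}
\begin{proof}
For the upper bound, run Algorithm~\ref{alg} with $\sigma=0$ and $Z=0$, and keep all queried points. Fix a class, and call a point good if it violates at most $\delta\gamma n/k$ losses of this class. At a point that is not good, Step~6 picks a loss of the class with probability at least $\delta\gamma/k$. By Lemma~\ref{lem-gd}, this cannot happen in all $T$ rounds. So a run visits a good point with probability at least $(\delta\gamma/k)^T$. After $\lceil(k/(\delta\gamma))^T\ln(4k)\rceil$ runs, every class has a good point with probability at least $3/4$. We output the best $k$ of the queried points. This selection needs no further queries, although exhaustive search takes time exponential in $k$.

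For the lower bound, keep $j$ as in Section~\ref{sec-lower}, and set $b=\lfloor kj/\delta\rfloor$, $d=2kj+b$ and $p=2j/d$. Choose $k$ disjoint random subsets of $[d]$ of size $2j$, and define a planted point for each as before. Let $K_I$ be the closed convex hull of $K_0$ and these $k$ points. We still have $1/(1-p)\le d/b\le1+4\delta$, so~\eqref{eq-norm} holds and the planted instance is valid.

In the reference instance, any $k$ points together satisfy at most $k(j-1)$ of the $d$ functions. At least $b+kj+1$ functions remain. Since $kj\ge\delta b$, the count in Lemma~\ref{lem-ref} shows that they have more than $(1+\delta)\gamma n$ copies. By the proof of Lemma~\ref{lem-hide} and a union bound over the planted points, the two projections of a fixed point differ with probability at most $kp^{j/14}$. So an algorithm with $N$ queries and success probability $1/2$ has $(N+k)kp^{j/14}\ge1/2$. The claim follows from $1/p\ge k(1+1/(4\delta))\ge k\delta^{-1/4}$ and $j=\Omega(\kappa)$. \qed
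\end{proof}

\section{Conclusion}

We have determined the oracle complexity of convex optimization with outliers in high dimension, up to polynomial factors and the constant in the exponent. When few extra items may be discarded, the sampling rule of Ding and Ye is optimal for black-box losses. When many may be discarded, a Gaussian filter reduces the exponent by a further factor $\delta$, and this is optimal as well. Our constants are large, and we have not tried to optimize them. It remains open whether the explicit form of balls and halfspaces allows an exponent below $\kappa/\delta^2$ for large $\delta$.

\end{document}
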